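# Many-body interaction of transmission eigenvalues in a disordered wire and the limits of a pair-potential description

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transmission eigenvalues of a disordered wire ($N$ channels, length $L$, mean free path $l$) are commonly described as a gas with the pair interaction found by Beenakker and Rejaei. We determine how far this description of the Dorokhov-Mello-Pereyra-Kumar distribution can be improved. For broken time-reversal symmetry ($\beta=2$), an elementary many-body term reproduces the logarithm of the exact density to within $(L/Nl)^2/1851$, for all $N$, all $L$, and all configurations. If one may add only interactions among at most $k$ eigenvalues, the smallest attainable root-mean-square error in this logarithm is of order $(L/Nl)^{k+1}$, for large $N$ and $l\le L\le{\rm const}\times Nl$. For $\beta=1,4$ it is of order $N^{-k}$, for large $N$ and $l\le L\le{\rm const}\times l$. The lower bounds also hold in total variation. In particular, for $\beta=2$ no interaction of finite order becomes exact in the thick-wire limit at fixed $L/Nl$.

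## I. Introduction

Much of the statistical theory of quantum transport treats the transmission eigenvalues $T_1,\ldots,T_N$ as a classical gas with pairwise repulsion. The original maximum-entropy theory [1] postulated a logarithmic pair potential. Beenakker and Rejaei [2] asked whether the true interaction in a wire is a modified pair potential or a many-body one. They started from the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation [3], which we write as

$$\frac{\partial P}{\partial t}=\frac1{2\beta}\nabla\cdot J\nabla J^{-1}P,\qquad J=\prod_{i<j}(\sinh^2x_j-\sinh^2x_i)^\beta\prod_i\sinh2x_i. \tag{1.1}$$

Here $T_i=\cosh^{-2}x_i$ with $0<x_1<\cdots<x_N$, the symmetry index is $\beta\in\{1,2,4\}$, and $P$ is initially concentrated at $x=0$. We use

$$s=L/l,\qquad t=\beta s/(\beta N+2-\beta),$$

so that $1/t$ is approximately the dimensionless conductance of a metallic wire.

Reference [2] solves Eq. (1.1) for $\beta=2$. It reduces the solution in the metallic regime to a multiple of

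$$Q=(JJ_0)^{1/2}e^{-\beta|x|^2/2t},\qquad J_0=\prod_{i<j}(x_j^2-x_i^2)^\beta\prod_i2x_i, \tag{1.2}$$

and finds the same pair potential in the insulating regime. Caselle [4] obtained Eq. (1.2) for $\beta=1,4$ by an asymptotic argument. The pair form has since been assumed throughout the metal-insulator crossover in calculations of the conductance distribution [5].

For $\beta=2$ the correlation functions of $P$ are known exactly [6]. Wang and Yao [7] proved limit theorems for the ensemble $Q$. Wang and Wolfs [8] did so for $P$, and found that the bulk statistics and the conductance variance of the two ensembles agree at large $N$. These works do not bound the error of Eq. (1.2) as a complete distribution. Nor do they decide whether other potentials could remove that error. We answer both questions.

Write $P=C(s)\,Q\,e^{-U}$. The additive constant in $U$ is fixed in Sec. II A. Define

$$\mu=\frac t2\sum_i(\delta_{x_i}+\delta_{-x_i}),\qquad g_m(v)=1+\int\frac{d\mu(x)}{(x-v)^2+y_m^2},\qquad y_m=\frac{\pi m}2 .$$

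The leading term of $U$ is $aF$, where

$$a=1,\qquad F=\frac18\sum_{m\ge1}\ln\Bigl(1+t\sum_i\frac1{x_i^2+y_m^2}\Bigr)\qquad(\beta=2), \tag{1.3}$$

$$a=\frac1t,\qquad F=\frac{2-\beta}4\sum_{m\ge1}m\int_{-\infty}^\infty\psi(g_m(v))\,dv\qquad(\beta=1,4), \tag{1.4}$$

and $\psi(g)=g\ln g-g+1$. More precisely, for all $N$ and all configurations,

$$0\le F-U\le\tfrac7{12960}\,t^2\qquad(\beta=2,\ \text{any }s), \tag{1.5}$$

$$|U-F/t|\le C_S\qquad(\beta=1,4,\ s\le S). \tag{1.6}$$

Call $H$ a *$k$-body energy* if

$$H=u_0+\sum_iu_1(x_i)+\cdots+\sum_{i_1<\cdots<i_k}u_k(x_{i_1},\ldots,x_{i_k}).$$

The potentials are arbitrary measurable functions. They may depend on $N$ and $s$, and may take the value $+\infty$.

**Main result.** *Fix $k\ge0$ and $S\ge1$. Let $1\le s\le SN$ if $\beta=2$, and $1\le s\le S$ if $\beta=1,4$. There are positive constants $c,C,N_0$, depending only on $k$ and $S$, such that for $N\ge N_0$*

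$${\rm Prob}\bigl(|U-H|\ge c\,a\,t^{k+1}\bigr)\ge c\quad\text{for every $k$-body }H, \tag{1.7}$$

$$\langle(U-H)^2\rangle^{1/2}\le C\,a\,t^{k+1}\quad\text{for some $k$-body }H. \tag{1.8}$$

Probabilities and averages refer to $P$. Any probability density $P'\propto Qe^{-H}$ satisfies $P'/P=e^{U-H}$ after a change of $u_0$. Hence Eq. (1.7) implies

$$\int|P-P'|\,dx\ge c'\,a\,t^{k+1}. \tag{1.9}$$

For $k\ge2$ this covers every Gibbs distribution with $k$-body interactions, since $\ln Q$ is itself a two-body energy.

Xiao, Chen, and Ryu [9] recently exhibited irreducible many-body terms in non-Hermitian ensembles by taking mixed derivatives of the log density. We use a finite-difference form of that test. It has to be applied to collective displacements of typical configurations, with bounds uniform in $N$.

In Sec. II we derive Eqs. (1.5) and (1.6) and expand $U$ to all orders in $t$. In Sec. III we prove the main result for small $t$, and in Sec. IV we complete it through the crossover. Section V compares the results with the pair-potential theories.

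## II. Many-body interaction

### A. From Fokker-Planck equation to comparison principle

Let $\Delta_0=J_0^{-1}\nabla\cdot J_0\nabla$, and let $X_t$ be the diffusion with generator $\Delta_0/2\beta$ started at $0$. It is the process of singular values of a complex Brownian matrix, which is symmetric for $\beta=1$, unconstrained for $\beta=2$, and antisymmetric of size $2N$ for $\beta=4$. Its density is proportional to $J_0e^{-\beta|x|^2/2t}$, and it stays in the open chamber $0<x_1<\cdots<x_N$ for $t>0$.

The DMPK process has the additional drift $\beta^{-1}\nabla\ln\chi$, with $\chi=(J/J_0)^{1/2}$. This drift is smooth and bounded. By the Girsanov and Itô formulas, the relative weight of a DMPK path is $\chi(X_t)\exp(-\frac1{2\beta}\int_0^t\Delta_0\chi/\chi\,dt')$. The Sutherland transformation of Ref. [2], Sec. II B, gives

$$\frac{\Delta_0\chi}\chi=\frac{\nabla^2J^{1/2}}{J^{1/2}}-\frac{\nabla^2J_0^{1/2}}{J_0^{1/2}}=\sum_iq(2x_i)-\frac{\beta(\beta-2)}2\sum_{i<j}\sum_\pm q(x_i\pm x_j)+{\rm const},$$

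$$q(x)=\frac1{x^2}-\frac1{\sinh^2x}=-2\sum_{m\ge1}{\rm Re}\,(x-i\pi m)^{-2}. \tag{2.1}$$

We may therefore take

$$e^{-U(x,t)}={\rm E}\Bigl[\exp\Bigl(-\int_0^t\mathcal V(X_{t'},t')\frac{dt'}{t'}\Bigr)\Bigm|X_t=x\Bigr], \tag{2.2}$$

$$\mathcal V=\frac{4+\beta(\beta-2)}{8\beta}\int q(2x)\,d\mu+\frac{2-\beta}{4t}\iint q(x-x')\,d\mu\,d\mu .$$

Bridge representations of heat kernels of this kind go back to Elworthy and Truman [10].

The conditioned process, run backwards in time, has generator $\Delta_0/2\beta-x\cdot\nabla/t'$. Put

$$\mathcal D=t\partial_t+x\cdot\nabla-\frac t{2\beta}\Delta_0 .$$

At fixed $N$, let $Z$ be bounded and twice continuously differentiable for $0<t'\le t$, with $Z\to1$ uniformly as $t'\to0$. If $(\mathcal D+\mathcal V)Z\ge0$, then $Z(X_{t'},t')\exp(-\int_{t'}^t\mathcal V\,dt''/t'')$ is a bounded supermartingale in reversed time. Hence

$$(\mathcal D+\mathcal V)Z\ge0\quad\Longrightarrow\quad Z\ge e^{-U}, \tag{2.3}$$

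and likewise with both inequalities reversed. For $Z=e^{-A}$ we have $(\mathcal D+\mathcal V)Z=-Z\,\mathcal E(A)$, where

$$\mathcal E(A)=\mathcal DA+\frac t{2\beta}|\nabla A|^2-\mathcal V .$$

### B. Transformation to density variables

For a functional $\Phi(\mu)$, let $\Phi^{(r)}(x_1,\ldots,x_r)$ be the kernel of its $r$th variation, taken even in each variable. Write $\phi=\Phi^{(1)}$, so that $\partial_i\Phi=t\phi'(x_i)$. Symmetrizing the double sum in $\Delta_0$ and restoring its diagonal terms, we find

$$\mathcal D\Phi=\mathcal T\Phi-\frac{2-\beta}{4\beta}\,t\int\Bigl(\phi''+\frac{\phi'}x\Bigr)d\mu-\frac{t^2}{2\beta}\int\partial_1\partial_2\Phi^{(2)}(x,x)\,d\mu, \tag{2.4}$$

$$\mathcal T\Phi=\int(\phi+x\phi')\,d\mu-\frac12\iint\frac{\phi'(x)-\phi'(x')}{x-x'}\,d\mu\,d\mu,$$

$$\nabla\Phi_1\cdot\nabla\Phi_2=t\int\phi_1'\phi_2'\,d\mu. \tag{2.5}$$

The first-order operator $\mathcal T$ acts on $G(z)=\int(x-z)^{-1}d\mu$ by

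$$\mathcal TG=-(z+G)G'. \tag{2.6}$$

On the imaginary axis, $G(iy)=i\sigma(y)$ with $\sigma(y)=\int y(x^2+y^2)^{-1}d\mu$, and $\mathcal T\sigma=-(y+\sigma)\sigma'$. Since $g_m(v)=1+{\rm Im}\,G(v+iy_m)/y_m$, we also have

$$\mathcal Tg_m=-v\,\partial_vg_m-\partial_v\bigl[g_m\,{\rm Re}\,G(v+iy_m)\bigr]. \tag{2.7}$$

### C. Leading term

First take $\beta=2$, so that $F=\frac18\sum_m\ln g_m(0)$. At $v=0$, Eq. (2.7) gives $\mathcal T\ln g_m(0)=-{\rm Re}\int(x-iy_m)^{-2}d\mu$. By Eq. (2.1), $\mathcal TF=\mathcal V$. Therefore

$$\mathcal E(F)=\frac t4\Bigl(\frac18\sum_m|\nabla\ln g_m(0)|^2+|\nabla F|^2\Bigr). \tag{2.8}$$

The inequalities $4x^2(x^2+y^2)^{-3}\le16/(27y^4)$ and $(g-1)/g^2\le1/4$ imply, for every configuration,

$$|\nabla\ln g_m(0)|^2\le\frac{4t}{27y_m^4}. \tag{2.9}$$

Using $\sum y_m^{-2}=2/3$ and $\sum y_m^{-4}=8/45$, we obtain

$$0\le\mathcal E(F)\le\frac{t^2}{27}\Bigl(\frac1{45}+\frac1{144}\Bigr)=\frac{7t^2}{6480}.$$

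Now $\mathcal E(F-ct^2)=\mathcal E(F)-2ct^2$ and $0\le F\le Nt/12$. Applying Eq. (2.3) with $c=0$ and with $c=7/12960$ proves Eq. (1.5).

For $\beta=1,4$, Eq. (2.7), partial integration, and the residue theorem give

$$(\mathcal T-1)\int\psi(g_m)\,dv=\int\partial_vg_m\,{\rm Re}\,G(v+iy_m)\,dv=-\frac2m\,{\rm Re}\iint\frac{d\mu\,d\mu}{(x-x'-i\pi m)^2}.$$

Thus $(\mathcal T-1)F=\frac{2-\beta}4\iint q(x-x')\,d\mu\,d\mu$. The terms of order $1/t$ in $\mathcal E(F/t)$ cancel.

We record the kernels of $F$ for $r\ge1$:

$$F^{(r)}=\frac{(-1)^{r-1}(r-1)!}8\sum_mg_m(0)^{-r}\prod_{i=1}^re_m(x_i,0)\qquad(\beta=2), \tag{2.10a}$$

$$F^{(r)}=\frac{2-\beta}4\sum_mm\int\psi^{(r)}(g_m(v))\prod_{i=1}^re_m(x_i,v)\,dv\qquad(\beta=1,4), \tag{2.10b}$$

where $e_m(x,v)=\frac12\sum_\pm[(v\pm x)^2+y_m^2]^{-1}$.

### D. Regular functionals

To go beyond the leading term we need norms on kernels. The two cases require different norms, because for $\beta=2$ the mass of $\mu$ is not bounded. Let $p$ be a positive integer.

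For $\beta=1,4$, let $[K]_p$ be the supremum of $|K|$ on the strips $|{\rm Im}\,x_i|<1/p$, where $K$ is required to be holomorphic.

For $\beta=2$, put $b_y=y^2/(x^2+y^2)$ and $f_{j,y}=b_y^j/y$. Let $[K]_p$ be the least total variation of a signed measure that represents $K$ as a superposition of products $\prod_if_{j_i,y^{(i)}}(x_i)$, with $1\le j_i\le p$ and $y^{(i)}\ge1$.

In both cases, define for an even signed measure

$$\|\nu\|_p=\sup\Bigl\{\Bigl|\int f\,d\nu\Bigr|:[f]_p\le1\Bigr\}.$$

Integrating one variable of $K$ against $\nu$ multiplies $[K]_p$ by at most $\|\nu\|_p$. For positive $\mu$ the norm is independent of $p$ and is written $\|\mu\|$. It equals $\sup_{y\ge1}\sigma(y)$ for $\beta=2$. For $\beta=1,4$ it is the total mass, which for a configuration is $tN\in[s/2,2s]$.

Call a functional on even positive measures of compact support *regular* if it has variations of all orders and, for each $r\ge0$, there are $p$ and $C$ with

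$$[\Phi^{(r)}]_p\le C(1+\|\mu\|)^C .$$

Regular functionals form an algebra. We claim that the two integrals displayed in Eq. (2.4), and the one in Eq. (2.5), preserve regularity whenever they occur. For $\beta=1,4$ this follows from Cauchy's estimates on a narrower strip.

For $\beta=2$ the first integral is absent, and it suffices to control the replacement $K\to\partial_1\partial_2K(x,x,\ldots)$. We use

$$y\partial_yf_{j,y}=(2j-1)f_{j,y}-2jf_{j+1,y}, \tag{2.11}$$

$$f_{j,y}'\,f_{j',y'}'=\frac{4jj'}{y^3y'}\,b_y^{j+1}\bigl(b_{y'}^{j'}-b_{y'}^{j'+1}\bigr). \tag{2.12}$$

By Feynman's formula for combining denominators, $b_y^jb_{y'}^{j'}$ is a positive superposition of functions $f_{j+j',y''}$ with $y''$ between $y$ and $y'$. Integration over $x$ shows that its total weight is at most $C\min(y,y')$. So the product (2.12) has norm at most $C\max(y,y')^{-3}$ for a larger $p$. This proves the claim.

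For $\beta=1,4$ the functional $F$ is regular, and $|F|\le C\|\mu\|^2$. Indeed, for $|{\rm Im}\,x|<1$ we have $|e_m|\le C/m^2$ and $\int|e_m|\,dv\le C/m$. Also $\psi(g_m)\le(g_m-1)^2/2$, $0\le\psi'(g_m)\le C\|\mu\|/m^2$, and $|\psi^{(r)}(g_m)|\le(r-2)!$ for $r\ge2$.

For $\beta=2$, Eq. (2.10a) gives $[F^{(r)}]_1\le C\sum_my_m^{-r}$, which is finite for $r\ge2$. The functionals $1/g_m(0)$ are regular, uniformly in $m$. The factor $\max(y,y')^{-3}$ then makes the sums over $m$ converge in $t^{-2}\mathcal E(F)$, and in $t^{-1}\nabla F\cdot\nabla\Phi$ for regular $\Phi$. These two functionals are therefore regular.

### E. Solution of the transport equation

The flow of Eq. (2.6) is given, for $0<\tau\le1$, by

$$G_\tau(z)=\tau\int\frac{d\mu(x)}{\tau x-\zeta},\qquad\zeta=z+(1-\tau)G_\tau(z). \tag{2.13}$$

This is Pastur's equation for free convolution with a semicircle [11]. For ${\rm Im}\,z>0$ it has a unique solution with ${\rm Im}\,G_\tau\ge0$. That solution is the transform of an even positive measure $\mu_\tau$ of compact support, whose mass is $\tau$ times that of $\mu$. Substitution and differentiation give $(\mu_\tau)_{\tau'}=\mu_{\tau\tau'}$ and $\tau\partial_\tau\Phi(\mu_\tau)=(\mathcal T\Phi)(\mu_\tau)$.

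We show that $\int f\,d\mu_\tau$ is a regular functional of $\mu$, uniformly in $\tau$ and in $[f]_p\le1$.

For $\beta=2$, Eq. (2.13) says that $\sigma_\tau(y)=\sigma(\omega)$, where $\tau\omega=y+(1-\tau)\sigma(\omega)$. In particular $\omega\ge y$ and $\|\mu_\tau\|\le\|\mu\|$. Put $I_j=\int f_{j,\omega}\,d\mu\le\|\mu\|$ and $D=y+2(1-\tau)I_2\ge y$. Implicit differentiation gives

$$y\partial_y\ln\omega=\frac yD,\qquad\frac{\delta\ln\omega}{\delta\mu(x)}=\frac{1-\tau}D\,f_{1,\omega}(x).$$

By Eq. (2.11) and induction, $\int f_{j,y}\,d\mu_\tau$ is a polynomial in $\tau$, $1/D$, $y/D$, and the $I_i$. Each of its kernels is a finite sum of such polynomials times products $\prod_if_{j_i,\omega}(x_i)$. This is the required bound.

For $\beta=1,4$, let $\eta=1/(3p)$. Cauchy's formula gives

$$\int f\,d\mu_\tau=\tau\int d\mu(x)\Bigl[f(\tau x)-\frac{1-\tau}{2\pi i}\oint\frac{f(z)\,G_\tau(z)\,dz}{(\zeta-\tau x)(z-\tau x)}\Bigr], \tag{2.14}$$

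where the contour consists of the lines ${\rm Im}\,z=\pm2\eta$. Before symmetrization in $x$,

$$\frac{\delta G_\tau}{\delta\mu(x)}=\frac{\tau\rho}{\tau x-\zeta},\qquad\rho=\Bigl[1-\tau(1-\tau)\int\frac{d\mu(x')}{(\tau x'-\zeta)^2}\Bigr]^{-1}=1+(1-\tau)G_\tau'(z).$$

Repeated variation produces only polynomials in $G_\tau$, $\rho$, $(\tau x_i-\zeta)^{-1}$, and $\int(\tau x'-\zeta)^{-j}d\mu$. All of these are at most $C(1+\|\mu\|)$ in modulus for $|{\rm Im}\,x_i|<\eta$, because $|{\rm Im}\,\zeta|\ge2\eta$. Every term retains the two denominators in Eq. (2.14). Since $|\zeta-z|\le\|\mu\|/2\eta$, these have absolute $z$-integral at most $C(1+\|\mu\|)$. This proves the bound, with an additional factor $\tau$.

We now apply these bounds to one variable at a time in the chain rule. For regular $E$, the functional $E(\mu_\tau)$ is then regular, uniformly in $\tau$. Consequently, for $j\ge1$,

$$Y=\int_0^1\tau^{j-1}E(\mu_\tau)\,d\tau\quad\text{is a regular solution of}\quad(j+\mathcal T)Y=E. \tag{2.15}$$

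For $\beta=1,4$ the additional factor $\tau$ allows $j=0$ as well, provided $E(0)=0$.

### F. Expansion to all orders

For $\beta=1,4$ we have $\mathcal E(F/t)=E_0+tE_1$, with regular $E_0,E_1$ and $E_0(0)=0$. Solve $\mathcal TF_0=-E_0$ by Eq. (2.15). For $\beta=2$ put $F_0=0$. In both cases let $A=aF+F_0$. Then $A\to0$ uniformly as $t\to0$ at fixed $N$.

For $\beta=1,4$ and $s\le S$ we now have $|\mathcal E(A)|\le Ct$. Comparison with $A\pm Ct$ gives $|U-A|\le Ct$, which proves Eq. (1.6).

Next consider

$$\mathcal LY\equiv e^A(\mathcal D+\mathcal V)e^{-A}Y=\mathcal DY+\frac t\beta\nabla A\cdot\nabla Y-\mathcal E(A)Y .$$

By Sec. II D, $\mathcal L(t^jY)=t^j(j+\mathcal T+t\mathcal L_1+t^2\mathcal L_2)Y$ for regular $Y$, where $\mathcal L_1$ and $\mathcal L_2$ preserve regularity. Start from $Y_{-1}=0$ and $Y_0=1$, and solve

$$(j+\mathcal T)Y_j=-\mathcal L_1Y_{j-1}-\mathcal L_2Y_{j-2}.$$

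For any $h\ge1$, the sum $Y=\sum_{j<h}t^jY_j$ satisfies $|\mathcal LY|\le Ct^h(1+\|\mu\|)^n$ for $t\le1$ and some $n\ge3$.

For $\beta=2$ we need a barrier against large $\|\mu\|$. Fix $M>0$ and put

$$B=\int_1^\infty w(\sigma(y))\,dy,\qquad w(\sigma)=(\sigma-M)_+^n .$$

Since $y\sigma(y)$ is increasing, $(1+\|\mu\|)^n\le C(1+B)$. Partial integration gives

$$\mathcal TB=-\int_1^\infty(y+\sigma)\,w'(\sigma)\,\sigma'\,dy=B+w(\sigma(1))+\int_0^{\sigma(1)}uw'(u)\,du\ge0 .$$

Furthermore, $|\nabla\sigma(y)|^2\le t\sigma/y^3$ and $|\nabla F|^2\le Ct$. The remaining terms in $\mathcal L(1+B)$ are therefore bounded in modulus by

$$Ct^2\Bigl[1+B+\int_1^\infty\bigl(w''\sigma\,y^{-3}+w'\sigma^{1/2}y^{-3/2}\bigr)dy\Bigr]\le C't^2(1+B).$$

For $\beta=1,4$ the norm $\|\mu\|$ is bounded, and we take $B=0$.

In both cases, $\mathcal L[t^h(1+B)]\ge\frac12t^h(1+B)$ for small $t$. Apply Eq. (2.3) to $e^{-A}[Y\pm Ct^h(1+B)]$, which is bounded at fixed $N$. Since $B=0$ when $\|\mu\|\le M$, we conclude that for small $t$

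$$U=aF+\Theta+O(t^h)\quad\text{if }\|\mu\|\le M,\qquad\Theta=F_0-\ln Y. \tag{2.16}$$

On this convex set of measures, each kernel of $\Theta$ satisfies $[\Theta^{(r)}]_p\le Cat$ for some $p$. All constants are independent of $N$.

## III. Metallic regime

In this section $s$ lies in the range of the main result and $t\le t_0$, with $t_0$ small. We put $r=k+1$ and $h=r+1$.

### A. Density fluctuations

Let $\tilde P\propto Qe^{-aF}$ be normalized. By Eqs. (1.5) and (1.6), $C^{-1}\le P/\tilde P\le C$. With $\kappa(x)=\ln(x\sinh x)$,

$$\ln Q=\frac\beta2\sum_{i<j}\sum_\pm\kappa(x_j\pm x_i)+\frac12\sum_i\kappa(2x_i)-\frac\beta{2t}|x|^2 . \tag{3.1}$$

Here $x\kappa'\ge2$ and $-2/x^2\le\kappa''<0$.

The derivatives $\partial_i(aF)$ and the operator norm of the Hessian of $aF$ are bounded. For $\beta=2$, the Hessian of $\ln g_m(0)$ has norm at most $Ct/y_m^4$, by Eq. (2.9) and direct differentiation. For $\beta=1,4$, the Hessian of $F$ has norm at most $Ct+CNt^2\le C't$, by regularity.

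Thus the Hessian of $-\ln\tilde P$ is at least $1/2t$ on the convex chamber. By Caffarelli's theorem, such a distribution is the image of a standard Gaussian under a map with Lipschitz constant $\sqrt{2t}$. The Gaussian Poincaré inequality in $L^n$ [12] then gives, for $n\ge2$,

$$\langle|f-\langle f\rangle|^n\rangle\le C_nt^{n/2}\langle|\nabla f|^n\rangle. \tag{3.2}$$

This holds first for $\tilde P$, and hence for $P$. It does not require $s\ge1$.

We shall deduce that the mean density $\bar\mu=\langle\mu\rangle$ satisfies, for all $n$ and $p$,

$$\|\bar\mu\|\le C,\qquad\langle\|\mu-\bar\mu\|_p^n\rangle\le C_{n,p}t^n,\qquad\int\cosh^{-2}x\,d\bar\mu\ge c. \tag{3.3}$$

The moment equations used below are of the type studied in Ref. [13].

*The case $\beta=2$.* Let $\lambda_i=\sinh^2x_i$. For $\alpha\ge2$, define

$$\Lambda=\sum_i\ln\frac{\lambda_i+\alpha}{\lambda_i+1},\qquad\Sigma=\sum_i\frac1{\lambda_i+\alpha}.$$

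Equation (1.1) gives $\partial_t\langle\Lambda\rangle=-\alpha(\alpha-1)\langle\Sigma^2\rangle$. Because $\alpha\Sigma$ increases with $\alpha$, we have $\Lambda\le\alpha\Sigma\ln\alpha$. It follows that $\langle\Lambda\rangle\le2\ln^2\alpha/t$. For $\alpha=e^{4R}$, each $x_i\le R$ contributes at least $2R$ to $\Lambda$. Hence, for all $t>0$,

$$\bar\mu([-R,R])\le16R\qquad(R\ge1). \tag{3.4}$$

This bounds $\|\bar\mu\|$.

Next, $|\nabla\int f_{j,y}\,d\mu|^2\le Ct\sigma(y)/y^3$. Equation (3.2) with $j=1$ bounds all moments of $\sigma(y)$, uniformly in $y\ge1$. It then bounds the $L^n$ norm of $\int f_{j,y}\,d(\mu-\bar\mu)$ by $Cty^{-3/2}$. The supremum over $y$ is at most the integral of the absolute $y$-derivative, which Eq. (2.11) controls. This gives the second estimate in Eq. (3.3).

Finally, the conductance $\mathcal G=\sum_iT_i$ satisfies $\partial_t\langle\mathcal G\rangle=-\langle\mathcal G^2\rangle$. Equation (3.2) gives ${\rm Var}\,\mathcal G\le Ct\langle\mathcal G\rangle$. So $\partial_t\langle\mathcal G\rangle^{-1}\le1+Ct\langle\mathcal G\rangle^{-1}$, with initial value $1/N$. Since $1/N\le t$, the third estimate follows.

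*The case $\beta=1,4$.* Equation (1.1) gives $\langle\sum_i\cosh2x_i\rangle=Ne^{2s}$. Thus $\bar\mu$ has exponential tails and mass between $1/2$ and $2S$. This proves the first and third estimates.

For the second, cut a test function with $[f]_p\le1$ by a smooth partition of unity, and expand each piece in a Fourier series:

$$f=\sum_{j,m\in\mathbb Z}c_{jm}\,\vartheta(x-j)\,e^{imx},\qquad|c_{jm}|\le C(1+|m|)^{-3}.$$

Here $\vartheta$ is a fixed smooth function supported in $[-2,2]$. By Eq. (3.2),

$$\langle\|\mu-\bar\mu\|_p\rangle\le Ct\sum_{j,m}(1+|m|)^{-2}\,\bar\mu([j-2,j+2])^{1/2}\le C't .$$

The function $\|\mu-\bar\mu\|_p$ has Lipschitz constant $Ct\sqrt N\le C'\sqrt t$. Equation (3.2) therefore supplies the higher moments.

In both cases we now fix $M$ so large that $\|\mu\|\le M/2$ outside an event of probability $O(t^n)$, for every $n$.

### B. Upper bound

Choose a configuration $\mu_0$ with $\|\mu_0-\bar\mu\|_p\le Ct$ and $\|\mu_0\|\le M$, where $p$ is large enough for the kernels of order up to $r$. Let $H$ be the Taylor polynomial of degree $k$ of $aF+\Theta$ around $\mu_0$. A polynomial of degree $k$ in $\mu$ is a $k$-body energy.

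For $\|\mu\|\le M$, Eq. (2.16) and Taylor's formula give

$$|U-H|\le Ca\|\mu-\mu_0\|_p^{k+1}+Ct^h .$$

For other $\mu$, the Taylor bound on $F$ remains valid and $|U-aF|\le C$. Hence $|U-H|\le Ca(1+\|\mu-\mu_0\|_p)^{k+1}$ there. Equation (3.3) now proves Eq. (1.8).

The argument uses a bound on $[F^{(k+1)}]_p$, which excludes the single case $\beta=2$, $k=0$. That case is treated in Sec. IV.

### C. Collective displacements

Displace all eigenvalues by $x_i\to x_i+\theta\xi(x_i)$, where $\xi$ has compact support and $\xi(0)=0$. Let $\ell(\theta)$ be the logarithm of $\tilde P$ at the displaced point, plus the logarithm of the jacobian. Put $\mathcal N=\sum_i(1+x_i^2)^{-1}$. By Eq. (3.3), $\langle\mathcal N^2\rangle\le C/t^2$. Partial integration shows that $\ell'(0)$ has zero mean under $\tilde P$. We draw two consequences.

*The mean density has no atoms in the limit $t\to0$.* Let $I$ be an interval of length $\eta\le1$ in a fixed bounded part of $[0,\infty)$, and let $n_I$ count the eigenvalues in it. Let $\xi$ vanish to the left of $I$, rise with slope $1$ on $I$, and return to zero with slope $-\eta$. Let $[0,R]$ contain its support.

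By Eq. (3.1), each pair within $I$ contributes at least $\beta$ to $\ell'(0)$. Any other pair in $[0,2R]$ contributes at least $-C\eta$. A pair with $x_i\le R$ and $x_j>2R$ contributes

$$\tfrac\beta2\,\xi(x_i)\bigl[\kappa'(x_j+x_i)-\kappa'(x_j-x_i)\bigr]\ge-C\eta/x_j^2 .$$

All remaining terms together contribute at least $-C\eta\mathcal N/t$. Taking the mean, we find $\langle n_I(n_I-1)\rangle\le C\eta/t^2$, and so

$$\bar\mu(I)^2\le C(\eta+t). \tag{3.5}$$

*A displacement by a small multiple of $t$ changes probabilities only slightly.* Let $\xi$ be smooth with compact support in $(0,\infty)$. For small $\theta$, a pair contributes at most $C(1+x_i^2)^{-1}(1+x_j^2)^{-1}$ to $|\ell''(\theta)|$, because $|\kappa''|\le2/x^2$. Therefore $|\ell''(\theta)|\le C(\mathcal N^2+\mathcal N/t)$.

The $\tilde P$-mean of $\ell(0)-\ell(\theta)$ is a relative entropy, and by Taylor's formula it is at most $C\theta^2/t^2$. Pinsker's inequality gives

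$$\text{the displacement changes every $\tilde P$-probability by at most }C|\theta|/t. \tag{3.6}$$

### D. Lower bound

Suppose that Eq. (1.7) fails for every choice of $c$ and $t_0$. Then there is a sequence $(N,s,H)$ with $t\to0$ along which

$$\frac{U-H}{at^r}\to0\quad\text{in probability}. \tag{3.7}$$

Pass to a subsequence on which $\bar\mu$ converges vaguely to a measure $\mu_\infty$. By Eq. (3.3), $\mu\to\mu_\infty$ vaguely in probability. The limit is nonzero by Eq. (3.3), and has no atoms by Eq. (3.5).

Let $K$ be the kernel (2.10) evaluated at $\mu_\infty$. It is real analytic. It is nowhere zero, since all terms have the same sign. It tends to zero when one variable tends to infinity and the others are fixed.

It follows that $\partial_1\cdots\partial_rK$ is not identically zero. Otherwise the alternating sum of $K$ over the corners of any box would vanish. Sending the upper endpoints to infinity one at a time would then give $K=0$.

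The support of $\mu_\infty$ in $(0,\infty)$ is nonempty and has no isolated points. By analyticity it contains distinct points $z_1,\ldots,z_r$ at which $\partial_1\cdots\partial_rK\ne0$. Surround them by disjoint intervals $I_j\subset(0,\infty)$, on whose product this derivative has a fixed sign. Choose smooth $\xi_j\ge0$ supported in $I_j$, with $\xi_j(z_j)>0$.

Consider the displacement $x_i\to x_i+\sum_j\theta_j\xi_j(x_i)$. Let $\Delta$ denote the alternating sum over the $2^r$ corners $\theta_j\in\{0,\delta t\}$, with $\delta>0$ fixed. Each eigenvalue depends on at most one $\theta_j$. Each term of $H$ involves at most $r-1$ eigenvalues, and so is independent of some $\theta_j$. Thus $\Delta H=0$ whenever $H$ is finite at the corners.

On the other hand, dominated convergence in Eq. (2.10) gives

$$\frac{\partial^rF}{\partial\theta_1\cdots\partial\theta_r}\to K_0\equiv2^r\int\partial_1\cdots\partial_rK\,\prod_j\xi_j(x_j)\,d\mu_\infty(x_j)\ne0$$

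in probability, uniformly for $\theta\in[0,\delta t]^r$. The tails of the integrals defining $g_m$ are controlled by $\|\mu\|\le M$. The same derivative of $\Theta$ is $O(at)$. Equation (2.16) therefore yields

$$\frac{\Delta U}{at^r}\to\delta^rK_0\quad\text{in probability}. \tag{3.8}$$

Choose $\delta$ so small that the changes (3.6) for all corners add up to less than $1/2$. By Eq. (3.7), with $\tilde P$-probability at least $1/2-o(1)$ we have $U-H=o(at^r)$ at all corners simultaneously. On that event $\Delta U=\Delta(U-H)=o(at^r)$, which contradicts Eq. (3.8).

This proves Eq. (1.7) for $t\le t_0$. For $\beta=1,4$ the main result is now complete, since $t\le2S/N$.

## IV. Crossover regime

Let $\beta=2$ and $t\le S$. We begin with the upper bound.

The Hessian of $-\ln Q$ is at least $2/t$, and $|\nabla F|^2\le Ct$. Gaussian concentration gives $\langle e^{uf}\rangle_Q\le e^{Cu^2t^2}$ for $f=F-\langle F\rangle_Q$ and all real $u$, with $Q$ normalized. By Eq. (1.5) and Jensen's inequality, $P/Q\le Ce^{-f}$. The Cauchy-Schwarz inequality then gives $\langle f^2\rangle\le Ct^2$. Thus a constant $H$ achieves an error $Ct$. This proves Eq. (1.8) for $k=0$, and for every $k$ when $t_0\le t\le S$.

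For the lower bound we can no longer expand in $t$. Instead we continue a hypothetical $k$-body form analytically to very dense configurations, where it contradicts Eq. (1.5).

Suppose that $U-H\to0$ in probability along a sequence with $N\to\infty$ and $t\in[t_0,S]$. Fix a large multiple $n$ of $r=k+1$. Write $x=(z,x')$, where $z$ consists of the first $n$ eigenvalues.

In matrix form, Eq. (2.2) reads

$$e^{-U}={\rm E}\exp\Bigl[\frac t{16}\sum_m\int_0^1{\rm Tr}\,(\mathsf M_\tau-iy_m)^{-2}\,d\tau\Bigr],$$

$$\mathsf M_\tau=\begin{pmatrix}0&\tau\,{\rm diag}\,x+\sqrt t\,\mathsf B_\tau\\ \tau\,{\rm diag}\,x+\sqrt t\,\mathsf B_\tau^\dagger&0\end{pmatrix},$$

where $\mathsf B_\tau$ is a matrix of independent complex Brownian bridges. This formula extends $U$ symmetrically to all real $x$, and Eq. (1.5) remains valid there.

For complex $x$ with $|{\rm Im}\,x_i|<1$, the resolvents have norm at most $1/(y_m-1)$. Since $\partial_i\mathsf M_\tau$ has rank two, each first derivative of the exponent is bounded independently of $N$. Hence $W(z)=e^{U(0,x')-U(z,x')}$ is holomorphic in these strips, and

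$$|W(z)|\le e^{C\sum|z_i|},\qquad W(z)\ge e^{-C\sum|z_i|}\ \text{ for real }z. \tag{4.1}$$

By Eq. (3.4) and Markov's inequality, the event

$$x_{n+1}\ge1,\qquad t\sum_{j>n}(1+x_j^2)^{-1}\le M' \tag{4.2}$$

has probability at least $1/2$ if $n\ge64/t_0$. The constant $M'$ is independent of $n$. Given $x'$, the density of $z$ is proportional to

$$Q_n(z)\,W(z)\prod_{i\le n<j}\Bigl(1-\frac{\sinh^2z_i}{\sinh^2x_j}\Bigr)\Bigl(1-\frac{z_i^2}{x_j^2}\Bigr),$$

where $Q_n$ is the expression (1.2) for $n$ variables.

The last product is at most $1$, so the normalization integral is bounded by Eq. (4.1). On the event (4.2) the product is bounded below when $z_n<1/2$. The conditional density is therefore at least $c_nQ_n(z)$ on the simplex $0<z_1<\cdots<z_n<1/2$. We can thus choose a sequence of $x'$ satisfying Eq. (4.2) for which $U-H\to0$ in Lebesgue measure on this simplex.

By Eq. (4.1) and Montel's theorem, a subsequence of $U(z,x')-U(0,x')$ converges, locally uniformly on $\mathbb R^n$, to a real analytic function $u(z)$. Along a further subsequence, $u$ is almost everywhere on the simplex a limit of sums of functions of at most $k$ variables. Its alternating sums in $r$ distinct variables consequently vanish on boxes within the simplex. By analyticity, all its mixed derivatives in $r$ distinct variables vanish on the whole of $\mathbb R^n$.

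Divide the $n$ variables into $r$ equal groups. Place group $j$ either at $R=\sqrt{Sn}$ (denoted $\theta_j=0$) or at the origin ($\theta_j=1$). The alternating sum $\Delta u$ over these $2^r$ configurations is zero. Hence $\Delta U\to0$, and Eq. (1.5) gives

$$\limsup|\Delta F|\le2^rS^2/1851. \tag{4.3}$$

We can also compute $\Delta F$ directly. At these configurations $g_m(0)=\hat g_m+d_m\sum_j\theta_j$, where

$$1\le\hat g_m\le M'+2,\qquad d_m=\frac{tn}r\Bigl(\frac1{y_m^2}-\frac1{R^2+y_m^2}\Bigr).$$

We have $d_m\ge1$ whenever $y_m^2\le t_0n/2r$. It follows that

$$|\Delta F|=\frac{(r-1)!}8\sum_m\int_{[0,1]^r}\frac{d^r\theta}{(\hat g_m/d_m+\sum_j\theta_j)^r}\ge\frac{\#\{m:y_m^2\le t_0n/2r\}}{8(M'+2+r)^r}.$$

The right-hand side grows like $\sqrt n$. It contradicts Eq. (4.3) if $n$ was chosen large enough. This proves Eq. (1.7) for $t_0\le t\le S$ and completes the main result.

## V. Comparison with pair-potential theories

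The table lists the exact order of the smallest root-mean-square error in $\ln P$, for large $N$.

| Description | $\beta=2$, $\ l\le L\le SNl$ | $\beta=1,4$, $\ l\le L\le Sl$ |
|---|---|---|
| Equation (1.2), up to normalization | $L/Nl$ | $1$ |
| Same pair potential, best confining potential | $(L/Nl)^2$ | $N^{-1}$ |
| Best pair and confining potentials | $(L/Nl)^3$ | $N^{-2}$ |
| Best $k$-body energy, $k\ge2$ | $(L/Nl)^{k+1}$ | $N^{-k}$ |

For $\beta=2$, the metallic formula of Ref. [2] is accurate to first order in the inverse conductance, uniformly in the number of channels. Changing its potentials can gain two further orders and no more. At any fixed $L/Nl$, every interaction of finite order leaves an error that survives as $N\to\infty$. In particular, no maximum-entropy principle that produces a $k$-body Gibbs distribution can be exact in this limit.

The many-body term is nevertheless simple. By Eq. (1.5), the formula

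$$P\approx C\,Q\prod_{m\ge1}\Bigl(1+\frac L{Nl}\sum_i\frac1{x_i^2+\pi^2m^2/4}\Bigr)^{-1/8}$$

has a relative error below $0.22\%$ at every configuration for $L\le2Nl$, and below $6\%$ for $L\le10Nl$. It can replace the metallic formula in crossover calculations such as those of Ref. [5].

For $\beta=1,4$ the many-body term is larger by a factor of order $N$. It is a sum of entropies of smoothed densities, with the same factor $2-\beta$ that appears in Dyson's entropy correction for the logarithmic gas [14]. At fixed $L/l\ge1$, Caselle's formula therefore does not converge to $P$ in total variation as $N\to\infty$. This statement concerns the complete distribution. It does not conflict with the $1/\beta$ law for the two-point function [15].

Several questions remain open. Our lower-bound constants come from compactness arguments and are not explicit. The matching upper bound is proved for the root-mean-square error of the energy, and we have not established it in total variation for general $k$. We have not determined the order of the $k$-body error as $L/Nl\to\infty$. For $\beta=1,4$, its dependence on the length as $L/l\to\infty$ also remains to be found.
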